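# Zero-Sum Differential Games with Separated Control Path-Dependent Dynamics: Universality and Nonexistence of the Game Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study zero-sum differential games in which each player steers a finite-dimensional state through the past of that player's own control, and the players interact only in the terminal cost. These games satisfy the Isaacs condition, and without memory they have a value. We prove that with memory they are universal. Every deterministic game whose payoff is $L^1$-Lipschitz in the two controls has exactly the same lower and upper values as a separated game with $L^1$-Lipschitz memory, whose dimension, horizon and terminal cost are fixed. Up to an arbitrarily small error, the memory can be reduced to one constant and one time-varying pointwise delay. The latter is Hölder continuous with every exponent below one, but not Lipschitz. In particular, separated games need not have a value, even with nondegenerate noise. Neither delay can be dropped: a separated stochastic game has a value if one player acts only on the drift, through a time-invariant memory or a single time-varying delay, whatever the memory of the opponent.

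## 1. Introduction

Some of the oldest existence theorems for the value of a zero-sum differential game concern *separated* dynamics,
$$\dot x_t=f_1(t,x_t,u_t),\qquad \dot y_t=f_2(t,y_t,v_t),$$
where the players meet only in the payoff. Varaiya and Lin [21] and Friedman [7] showed that such games have a value, because a player loses little by applying a control slightly late. Elliott and Kalton [4], and Fleming and Souganidis [5] in the stochastic case, replaced separation by the Isaacs condition, of which it is the standard example.

The theory extends to dependence on the path of the *state*; see [16, 17, 22] for stochastic games and [8] for a recent deterministic result. Games with delays in the *controls* were treated in the positional framework in [9, 15]. General dependence on the control paths was introduced by Saporito [19], and Moon [12] studied the corresponding zero-sum game, with control delays as a main example. Moon obtained the value under the Isaacs condition and the further hypothesis, left open, that the associated path-dependent equations have unique viscosity solutions. This raises the question of which conditions on the coefficients give a value when the controls have memory.

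There are two easy ways to lose the value. The memory may couple the two controls, as in $\int_0^t u_sv_s\,ds$. It may also read the controls at a single instant, as in $(u_{t\wedge1},v_{t\wedge1})$, and so conceal a matrix game. We exclude both by taking the dynamics separated and continuous for the $L^1$ distance between controls. Then no short time interval matters, and a game with linear terminal cost splits into two unrelated control problems. Every condition of Isaacs type that tests linear costs is therefore satisfied, and one would expect a value.

In this paper, we show that these games can reproduce the lower and upper values of coupled games. The results are as follows.

1. Every deterministic game with an $L^1$-Lipschitz payoff $G(u,v)$ has the same lower and upper values as a separated game with $L^1$-Lipschitz memory (Theorem 4.1).
2. Up to any $\epsilon>0$, the separated game can be taken in the form
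$$\dot x_t=f_1(t,u_t,u_{t-1},u_{\tau(t)}),\qquad \dot y_t=f_2(t,v_t,v_{t-1},v_{\tau(t)}).$$
Here $f_1,f_2$ are Lipschitz, and $\tau(t)\le t-1$ is nonsingular and Hölder continuous with every exponent below one (Theorem 5.1). Such games may have no value, with or without noise (Corollary 5.1).
3. The value exists if one player acts only on the drift, through either a time-invariant memory or one time-varying delay (Theorem 6.1). The first case includes any number of constant delays.

To our knowledge, no separated game with finite-dimensional states and $L^1$-continuous memory was known to lack a value. Our function $\tau$ is neither monotone nor Lipschitz, and we do not settle the problem for such delays.

The difficulty in Theorem 4.1 is that the state of Player 1 should record $G(u,v)$ but cannot depend on $v$. Player 1 must therefore copy a description of $v$ into the control $u$. Player 2 must be able to expose a false copy, although the terminal cost compares only finitely many numbers. We use a binary tree of short statements, each about the two statements below it. All levels of the tree are transmitted at once, on dyadic time scales. The Hardy–Littlewood maximal inequality shows that escaping detection costs a fixed $L^1$ distance, however deep the tree.

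Several ingredients come from computer science. Shortening a disagreement by pointing to a differing bit is the device of Cole and Vishkin [3]. Protecting a dialogue on all time scales is inspired by Schulman's tree codes [20]. The reduction to two delays adapts the long code [1], noise tests [10, 11], proofs of proximity [14, Chapter 7], the Friedgut–Kalai–Naor theorem [6] and small-bias spaces [13]. We prove the versions that we need.

Section 2 collects notation and three analytic lemmas, and Section 3 formulates the game. Section 4 proves universality, and Section 5 reduces the memory to two delays. Section 6 gives the existence theorem and closes with open problems.

## 2. Notation and Preliminaries

The control sets $\mathrm U$ and $\mathrm V$ are compact subsets of Euclidean spaces, each with at least two points. Let $\mathbf U[0,T]$ and $\mathbf V[0,T]$ be the spaces of measurable functions from $[0,T]$ to these sets. Functions that agree almost everywhere are identified, and the distance is $\|u-u'\|_1$. Lipschitz continuity on these spaces always refers to this distance. Lebesgue measure is denoted by $|\cdot|$.

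Fix distinct points $u^\pm\in\mathrm U$ and a Lipschitz function $b:\mathrm U\to[-1,1]$ with $b(u^\pm)=\pm1$. Do the same for $\mathrm V$, with the same letter $b$. A player *sends* a $\{-1,1\}$-valued function by using the corresponding points.

The Rademacher functions are $r_n(t):=(-1)^{\lfloor2^nt\rfloor}$, $n\ge1$. On $[0,1)$ they are independent signs, which we call the *digits* of $t$. The products $r_D:=\prod_{n\in D}r_n$, over finite sets $D$, form an orthonormal basis of $L^2[0,1)$.

We use the one-sided Hardy–Littlewood inequality in the following form [18].

**Lemma 2.1.** *For $0\le h\in L^1(\mathbb R)$ and $\lambda>0$,*
$$\Big|\Big\{\theta:\ \sup_{\delta>0}\frac1\delta\int_\theta^{\theta+\delta}h\ge\lambda\Big\}\Big|\le\frac{\|h\|_1}{\lambda}.$$

The next lemma is a weak form of the theorem in [6].

**Lemma 2.2.** *There is an absolute constant $C_0$ with the following property. Let $A:[0,1)\to[-1,1]$ be measurable, let $\mathcal N$ be a nonempty set of positive integers, and put $q:=1-\sum_{n\in\mathcal N}\langle A,r_n\rangle^2$. Then $\|A-er_n\|_1\le C_0\sqrt q$ for some $n\in\mathcal N$ and $e\in\{-1,1\}$.*

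*Proof.* Let $a_n:=\langle A,r_n\rangle$ and $\ell:=\sum_{n\in\mathcal N}a_nr_n$. Then $\|\ell\|_2^2=1-q$ and $\|\ell\|_1\ge\langle\ell,A\rangle=1-q$, so $\||\ell|-1\|_2^2\le q$. Khintchine's inequality bounds $\|\ell\|_6$ by an absolute constant. Hence
$$\int\ell^4\le1+\int\big||\ell|-1\big|\,(1+|\ell|)^3\le1+C\sqrt q .$$
On the other hand, $\int\ell^4=3(1-q)^2-2\sum_{\mathcal N}a_n^4\ge3-6q-2\max_{\mathcal N}a_n^2$. Thus $1-|a_n|\le1-a_n^2\le C_0\sqrt q$ for a maximizing $n$. With $e$ the sign of $a_n$, the bound $|A|\le1$ gives $\|A-er_n\|_1=1-|a_n|$. ∎

**Definition 2.1.** A *digit map* is a measure-preserving map $\phi:[0,1)\to[0,1]$ such that $|\phi(t)-\phi(t')|\le2^{-k+o(k)}$ whenever $t$ and $t'$ have the same first $k$ digits. The term $o(k)$ is uniform in $t,t'$.

**Lemma 2.3.** *For each $\eta>0$ there is a compact set $E\subset(0,1)$ with $|E|\ge1-4\eta$ on which every digit map is Hölder continuous with every exponent below one.*

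*Proof.* Let $E$ consist of the $t\in[0,1]$ with $\operatorname{dist}(t,2^{-k}\mathbb Z)\ge\eta k^{-2}2^{-k}$ for all $k\ge1$. Its complement has measure at most $2\eta\sum k^{-2}\le4\eta$. If $t,t'\in E$ first differ in digit $k$, then a point of $2^{-k}\mathbb Z$ lies between them. Therefore $|t-t'|\ge\eta k^{-2}2^{-k}$, whereas $|\phi(t)-\phi(t')|\le2^{-k+o(k)}$. ∎

## 3. Problem Formulation

Controls are extended to negative times by fixed values $u^\circ\in\mathrm U$ and $v^\circ\in\mathrm V$.

**Definition 3.1.** A *memory* of Player 1 is a Borel map $\mathcal M_1:\mathbf U[0,T]\to L^1([0,T];\mathrm E_1)$, where $\mathrm E_1$ is a compact subset of a Euclidean space, such that $\mathcal M_1u$ on $[0,t]$ is determined by $u$ on $[0,t]$ for each $t$. It is *time-invariant* if
$$(\mathcal M_1u_{\cdot-\delta})_t=(\mathcal M_1u)_{t-\delta}\quad\text{for all }u,\text{ all }\delta>0\text{ and a.e. }t\ge\delta .$$
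A memory $\mathcal M_2$ of Player 2, with values in $\mathrm E_2$, is defined in the same way.

A *delay function* is a Borel function $\tau:[0,T]\to\mathbb R$ with $\tau(t)\le t$ that is *nonsingular*, meaning that null subsets of $[0,T]$ have null preimages. Then $u\mapsto u\circ\tau$ is well defined and uniformly continuous in $L^1$. Finitely many delay functions give the memory $(u_t,u_{\tau_1(t)},\dots,u_{\tau_k(t)})$. It is time-invariant if every lag $t-\tau_i(t)$ is constant.

Let $B$ be a Brownian motion with its augmented filtration. The sets $\mathcal U$ and $\mathcal V$ of admissible controls consist of the progressively measurable processes with values in $\mathrm U$ and $\mathrm V$. Memories act path by path. Their outputs have progressively measurable versions, obtained by differentiating their time integrals from the left. The state and the payoff are
$$dx_t=\big[f_1(t,X,(\mathcal M_1u)_t)+f_2(t,X,(\mathcal M_2v)_t)\big]dt+\sigma(t,X,(\mathcal M_2v)_t)\,dB_t,\qquad J(u,v):=\mathbb E[m(X)].\tag{3.1}$$
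Here $x_0$ is given and $X\in C([0,T];\mathbb R^n)$ is the path of $x$. Player 1 minimizes and Player 2 maximizes. A separated running cost can be included as a coordinate of the state.

**Assumption 1.** The coefficients $f_1,f_2,\sigma$ are bounded, measurable in $t$ and continuous in the last argument. At time $t$ they are Lipschitz in $X$ for $\sup_{s\le t}|x_s-x'_s|$, uniformly in the other arguments. The cost $m$ is Lipschitz for the supremum norm.

Under Assumption 1, equation (3.1) has a unique strong solution and $J$ is bounded.

**Definition 3.2** ([4, 5]). A *nonanticipative strategy* of Player 1 is a map $\alpha:\mathcal V\to\mathcal U$ such that, for each $t$, if $v=v'$ a.e. on $[0,t]\times\Omega$, then $\alpha(v)=\alpha(v')$ a.e. on $[0,t]\times\Omega$. It is a *step strategy* if, for some finite partition $(t_i)$ of $[0,T]$, the control $\alpha(v)$ on $[t_i,t_{i+1})$ is determined by $v$ on $[0,t_i)$. Strategies $\beta$ of Player 2 are defined symmetrically.

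The lower and upper values are
$$\mathbb L:=\inf_\alpha\sup_vJ(\alpha(v),v),\qquad \mathbb U:=\sup_\beta\inf_uJ(u,\beta(u)),\tag{3.2}$$
where $\alpha,\beta$ are nonanticipative. The game *has a value* if $\mathbb L=\mathbb U$. In a *deterministic game* there is no Brownian motion and the controls are deterministic. Any bounded functional $G$ on $\mathbf U[0,T]\times\mathbf V[0,T]$ defines such a game, whose values we write as $\mathbb L(G)$ and $\mathbb U(G)$.

An *outcome* of $(\alpha,\beta)$ is a pair with $u=\alpha(v)$ and $v=\beta(u)$. A nonanticipative strategy is *playable* if it has an outcome against every nonanticipative strategy of the opponent. Step strategies are playable, since the outcome can be built one interval at a time. The same holds for a strategy that first plays a constant on a fixed interval, and then follows a step strategy chosen from what it has observed.

**Remark 3.1.** A playable strategy of Player 1 cannot guarantee less than $\mathbb U$, and one of Player 2 cannot guarantee more than $\mathbb L$. A gap $\mathbb L<\mathbb U$ therefore persists when both players use step strategies, however fine.

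The following lemma lets us prolong a game while controlling its values.

**Lemma 3.1.** *Let $G$ and $\tilde G$ be bounded payoffs of deterministic games on $[0,S]$ and $[0,T]$, with $S<T$, and let $\epsilon\ge0$. Suppose that after every pair $(u^1,v^1)$ of controls on $[0,S]$:*

- *Player 1 has a playable strategy on $[S,T]$ that guarantees $\tilde G\le G(u^1,v^1)+\epsilon$;*
- *Player 2 has a playable strategy on $[S,T]$ that guarantees $\tilde G\ge G(u^1,v^1)-\epsilon$.*

*Then $|\mathbb L(\tilde G)-\mathbb L(G)|\le\epsilon$ and $|\mathbb U(\tilde G)-\mathbb U(G)|\le\epsilon$.*

*Proof.* Following any strategy on $[0,S]$ by the continuation of Player 1 gives $\mathbb L(\tilde G)\le\mathbb L(G)+\epsilon$. Conversely, a nonanticipative $\tilde\alpha$ on $[0,T]$ restricts to a nonanticipative $\alpha$ on $[0,S]$. Given $v^1$, play the continuation of Player 2 after $(\alpha(v^1),v^1)$ against $\tilde\alpha$. The outcome extends $v^1$ to a control $v$ with $\tilde G(\tilde\alpha(v),v)\ge G(\alpha(v^1),v^1)-\epsilon$. Hence $\mathbb L(\tilde G)\ge\mathbb L(G)-\epsilon$. The upper values are treated symmetrically. ∎

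## 4. Universality of Separated Games

In this section, we rewrite a coupled game as a separated one. Put
$$d:=324,\qquad m(x,y):=\max_{1\le s\le d}(x^s-y^s),\quad x,y\in\mathbb R^d,$$
and fix a smooth function $\rho$ with support in $(5,6)$ and integral one.

**Theorem 4.1.** *Let $G$ be a Lipschitz functional on $\mathbf U[0,1]\times\mathbf V[0,1]$. There are Lipschitz maps $F_1:\mathbf U[0,5]\to\mathbb R^d$ and $F_2:\mathbf V[0,5]\to\mathbb R^d$ such that the deterministic game on $[0,6]$ with dynamics*
$$\dot x_t=\rho(t)F_1(u|_{[0,5]}),\qquad \dot y_t=\rho(t)F_2(v|_{[0,5]}),\qquad x_0=y_0=0,\tag{4.1}$$
*and payoff $m(x_6,y_6)$ has lower value $\mathbb L(G)$ and upper value $\mathbb U(G)$.*

For instance, $G$ may be the payoff of any classical game with Lipschitz data, whether or not the Isaacs condition holds.

We first construct the dialogue used in the proof. Its alphabet is
$$\Sigma:=\{*\}\cup\big(\{1,\dots,9\}\times\{0,1\}\big)^2 .$$
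Since $\Sigma$ has $325\le2^9$ elements, we can give each $s\in\Sigma$ a different string of bits $s[1],\dots,s[9]$.

A *node* is a pair $\nu=(k,i)$ of integers with $k\ge0$ and $0\le i<2^k$. Its *level* is $k$, and its children are $\nu_0=(k+1,2i)$ and $\nu_1=(k+1,2i+1)$. We attach two intervals to it:
$$Q_\nu:=2^{-k}[i,i+1)\subset[0,1),\qquad I_\nu:=2^{-k}[i+2,i+3)\subset[0,3).$$
Both $I_{\nu_0}$ and $I_{\nu_1}$ end no later than $I_\nu$ begins.

**Definition 4.1.** A *certificate* of depth $K=K(\mu)\ge1$ is a family $\mu=(\mu_\nu)$ of letters, indexed by the nodes of level at most $K$, such that:

1. $\mu_\nu=*$ if and only if $\nu$ has level $K$;
2. if $\mu_\nu=((p_0,e_0),(p_1,e_1))$, then $\mu_{\nu_0}[p_0]=e_0$ and $\mu_{\nu_1}[p_1]=e_1$.

The letter $\mu_{(0,0)}$ is the *root* of $\mu$.

Thus each letter other than $*$ states one true bit about each child. There are finitely many certificates of each depth.

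Next we turn a certificate into a function of time. Consider the countable set of pairs $(K,\lambda)$, where $K\ge1$ and $\lambda$ is a map from a finite set of nodes to $\Sigma$. Fix an injection $N$ of this set into the integers, with $N(K,\lambda)>K$. The *signal* $c_\mu:[0,3)\to\{-1,1\}$ of a certificate of depth $K$ is defined on each dyadic cell $\Delta$ of length $2^{-K}$ by
$$c_\mu:=r_{N(K,\lambda)},\qquad \lambda:=(\mu_\nu)_{\nu:\ \Delta\subset I_\nu}.$$
If two certificates have different letters at a common node $\nu$, then
$$\int_{I_\nu}|c_\mu-c_{\mu'}|=|I_\nu|.\tag{4.2}$$
Indeed, let $K'$ be the larger depth. On each dyadic cell of length $2^{-K'}$ in $I_\nu$, the signals are different Rademacher functions, and at least one index exceeds $K'$. They therefore differ on exactly half of the cell.

The next lemma is the key step. A player who builds a certificate in real time can make its root, which has only finitely many possible values, reveal any mismatch in depth.

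**Lemma 4.1.** *For each $K\ge1$ there is a Borel map $z\mapsto\mu(z)$, from the measurable functions $z:[0,3)\to[-1,1]$ to the certificates of depth $K$, with the following properties.*

1. *On each dyadic cell of length $2^{-K}$, the signal $c_{\mu(z)}$ depends only on $z$ before that cell.*
2. *If a certificate $\mu'$ has the same root as $\mu(z)$ and $\|z-c_{\mu'}\|_1<1/6$, then $\mu'$ has depth $K$.*

*Proof.* Say that $z$ *reads* $s$ at $\nu$ if some certificate $\mu'$ with $\mu'_\nu=s$ satisfies $\int_{I_\nu}|z-c_{\mu'}|<|I_\nu|/2$. This is an open condition on $z|_{I_\nu}$. By (4.2), $z$ reads at most one letter at each node.

We define $\mu=\mu(z)$ from level $K$ up to the root. At level $K$ put $\mu_\nu:=*$. Now let $\nu$ have smaller level, and let $j\in\{0,1\}$. If $z$ reads a letter $s\ne\mu_{\nu_j}$ at $\nu_j$, let $p_j$ be the first position with $s[p_j]\ne\mu_{\nu_j}[p_j]$. Otherwise let $p_j:=1$. Put
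$$\mu_\nu:=\big((p_0,\mu_{\nu_0}[p_0]),(p_1,\mu_{\nu_1}[p_1])\big).$$
This is a certificate of depth $K$. By induction, $\mu_\nu$ depends only on $z$ before $I_\nu$ begins, which proves (1).

For (2), let $h:=|z-c_{\mu'}|$, extended by zero. Call a node $\nu$ *bad* if $\int_{I_\nu}h\ge|I_\nu|/2$. If $\nu$ has level $k$ and $\theta\in Q_\nu$, then $I_\nu\subset[\theta,\theta+3\cdot2^{-k}]$. When $\nu$ is bad, the average of $h$ over this interval is at least $1/6$. Lemma 2.1 gives
$$\Big|\bigcup_{\nu\text{ bad}}Q_\nu\Big|\le6\|h\|_1<1 .$$
Choose $\theta\in[0,1)$ outside this union. The nodes $\nu$ with $\theta\in Q_\nu$ form a branch that contains no bad node.

The two certificates agree at the root. Suppose that $\mu_\nu=\mu'_\nu\ne*$ at a node of the branch, and let $\nu_j$ be the next node. Both certificates are defined at $\nu_j$. Since $\nu_j$ is not bad, $z$ reads $\mu'_{\nu_j}$ there. If $\mu'_{\nu_j}\ne\mu_{\nu_j}$, the construction gives $\mu'_{\nu_j}[p_j]\ne\mu_{\nu_j}[p_j]$. This is impossible, because the common letter at $\nu$ states the value of that bit in both certificates.

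Hence $\mu$ and $\mu'$ agree along the branch down to level $\min\{K,K(\mu')\}$. At that level one of the two letters is $*$, so both are, and $K(\mu')=K$. ∎

*Proof of Theorem 4.1.* Choose $L>0$ that bounds both $|G|$ and its Lipschitz constant. Let $(w_K)_{K\ge1}$ be dense in $\mathbf V[0,1]$. For controls on $[0,5]$, let $u^1,v^1$ be their restrictions to $[0,1]$, and put
$$\hat v(t):=b(v_{1+t}),\ \ t\in[0,1);\qquad \bar u(t):=b(u_{2+t}),\quad \bar v(t):=b(v_{2+t}),\ \ t\in[0,3).$$
For a certificate $\mu$ define
$$\begin{aligned}
\Phi_\mu(u)&:=G(u^1,w_{K(\mu)})+12L\,\|\bar u-c_\mu\|_1,\\
\Psi_\mu(v)&:=148L\,\big(\|v^1-w_{K(\mu)}\|_1+\|\hat v-r_{K(\mu)}\|_1+\|\bar v-c_\mu\|_1\big).
\end{aligned}$$
For each letter $s$ that occurs as a root, let $F_1^s$ and $F_2^s$ be the infima of $\Phi_\mu$ and $\Psi_\mu$ over the certificates with root $s$. There are at most $d$ such letters, and we repeat coordinates if there are fewer. The Lipschitz constants of $\Phi_\mu$ and $\Psi_\mu$ do not depend on $\mu$, so $F_1$ and $F_2$ are Lipschitz. Also $F_1^s\le73L$.

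The payoff of (4.1) is
$$\tilde G(u,v):=\max_s\big(F_1^s(u)-F_2^s(v)\big).\tag{4.3}$$
It does not involve the controls after time $5$. Fix $\epsilon>0$ and $(u^1,v^1)$. We verify the two hypotheses of Lemma 3.1.

*Part (i): Player 2 can guarantee $\tilde G\ge G(u^1,v^1)-\epsilon$.*

Let $K$ be the first index with $149L\|v^1-w_K\|_1\le\epsilon$. Player 2 sends $\hat v=r_K$ and then $\bar v=c_\mu$, where $\mu=\mu(\bar u)$ is given by Lemma 4.1. By property (1), this is a step strategy.

Let $s$ be the root of $\mu$. Then $F_2^s(v)\le148L\|v^1-w_K\|_1$. Consider any certificate $\mu'$ with root $s$. If it has depth $K$, then $\Phi_{\mu'}(u)\ge G(u^1,w_K)$. Otherwise property (2) gives
$$\Phi_{\mu'}(u)\ge-L+12L/6=L\ge G(u^1,w_K).$$
Thus $F_1^s(u)\ge G(u^1,v^1)-L\|v^1-w_K\|_1$, and the claim follows.

*Part (ii): Player 1 can guarantee $\tilde G\le G(u^1,v^1)+\epsilon$.*

Player 1 plays a constant on $[1,2)$ and observes $\hat v$. Different Rademacher functions are at distance one, so at most one $K$ satisfies $\|\hat v-r_K\|_1<1/2$. If there is none, Player 1 continues with the constant.

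If there is such a $K$, choose $\delta=2^{-j}$ so small that every signal of depth $K$ is constant on the dyadic cells of length $\delta$ and has at most $\epsilon/(24L\delta)-1$ jumps. On each cell, Player 1 sends the sign of the mean of $\bar v$ over the preceding cell. The sign is $+1$ on the first cell and when the mean vanishes. This strategy is playable.

Let $\mu$ have depth $K$, and suppose that $\bar u\ne c_\mu$ on a cell. Then the cell is the first one, or $c_\mu$ jumps at its left end, or $|\bar v-c_\mu|$ has integral at least $\delta$ over the preceding cell. Each such cell contributes $2\delta$ to $\|\bar u-c_\mu\|_1$. Therefore
$$12L\|\bar u-c_\mu\|_1\le24L\|\bar v-c_\mu\|_1+\epsilon .$$
With $s$ the root of $\mu$, the inequality $F_1^s\le\Phi_\mu$ and the Lipschitz bound on $G$ give
$$F_1^s(u)\le G(u^1,v^1)+\Psi_\mu(v)+\epsilon .\tag{4.4}$$
Every remaining certificate satisfies $\|\hat v-r_{K(\mu)}\|_1\ge1/2$. Then $\Psi_\mu(v)\ge74L$, and (4.4) holds because $F_1^s\le73L$. Taking the infimum in (4.4) over the certificates with root $s$, and then the maximum over $s$, proves the claim.

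Since $\epsilon$ is arbitrary, Lemma 3.1 yields $\mathbb L(\tilde G)=\mathbb L(G)$ and $\mathbb U(\tilde G)=\mathbb U(G)$, on either of the horizons $[0,5]$ and $[0,6]$. ∎

## 5. Two Pointwise Delays and Nonexistence of the Game Value

In this section, we replace the functionals $F_1,F_2$ by ordinary functions of the current control and two delayed controls. The dimension $d$ and the cost $m$ are those of Section 4.

**Theorem 5.1.** *Let $T:=5+14d$, let $G$ be a Lipschitz functional on $\mathbf U[0,1]\times\mathbf V[0,1]$, and let $\epsilon>0$. There exist*

- *Lipschitz functions $f_1:[0,T]\times\mathrm U^3\to\mathbb R^d$ and $f_2:[0,T]\times\mathrm V^3\to\mathbb R^d$, and*
- *a delay function $\tau(t)\le t-1$ that is Hölder continuous with every exponent below one,*

*such that the deterministic game*
$$\dot x_t=f_1(t,u_t,u_{t-1},u_{\tau(t)}),\qquad \dot y_t=f_2(t,v_t,v_{t-1},v_{\tau(t)}),\qquad x_0=y_0=0,\tag{5.1}$$
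*with payoff $m(x_T,y_T)$ satisfies $|\mathbb L-\mathbb L(G)|\le\epsilon$ and $|\mathbb U-\mathbb U(G)|\le\epsilon$.*

In (4.3), each player wants his or her own coordinates to be small. It is therefore enough to write each coordinate as an infimum, over later controls, of an integral with delays. The later control will name an approximation of the earlier one by sending a Rademacher function. Our first lemma tests whether such a name is valid.

**Lemma 5.1.** *Let $n_1<n_2<\cdots$ be integers with $n_i\ge2^i$. There are digit maps $\phi_2,\phi_3$ such that*
$$Q(A):=2\int_0^1r_1(t)\,A(\phi_2(t))\,A(\phi_3(t))\,dt$$
*satisfies $Q(r_{n_i})=1$ for all $i$ and, for every measurable $A:[0,1]\to[-1,1]$,*
$$1-Q(A)\ge\frac12\Big(1-\sum_i\langle A,r_{n_i}\rangle^2\Big).$$

*Proof.* For $\ell\ge1$, let $M_\ell$ be the power of two in $[16\ell,32\ell)$. There is a list of $M_\ell$ vectors in $\{-1,1\}^\ell$ over which every nonempty product of coordinates has average in $[-\frac12,\frac12]$. Indeed, by Hoeffding's inequality a random list fails with probability at most $2^{\ell+1}e^{-M_\ell/8}<1$.

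Call the digits of $t$ in the positions $\lceil j^{3/2}\rceil$, $j\ge1$, the *seeds*. The first seed is $r_1(t)$. From the seeds we build signs $\xi_1,\xi_2,\dots$, assigning fresh seeds in the order in which they are needed.

- Put $\xi_{n_i}:=r_1(t)\zeta_i$, where $\zeta_i$ is the maximum of two fresh seeds. Thus $\zeta_i$ has mean $1/2$.
- Split the remaining indices into consecutive blocks of sizes $1,2,3,\dots$. On the block of size $\ell$, use $\log_2M_\ell$ fresh seeds to draw $\xi$ uniformly from the list above.

The signs $\xi_1,\dots,\xi_k$ use $O(\sqrt k\log k)$ seeds. For large $k$, all of these lie among the first $k$ digits of $t$.

Let $\phi_2(t)$ be the number obtained by deleting the seeds from the digits of $t$. Let $\phi_3(t)$ be the number whose $n$th digit is $\xi_n$ times the $n$th digit of $\phi_2(t)$. The first $k$ digits of $t$ determine the first $k-O(k^{2/3})$ digits of both numbers. Moreover, $\phi_2(t)$ is uniformly distributed and independent of the seeds. Hence $\phi_2$ and $\phi_3$ are digit maps.

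Conditioning on the seeds and expanding $A$ gives
$$Q(A)=\sum_D\lambda_D\langle A,r_D\rangle^2,\qquad \lambda_D:=2\int_0^1r_1\prod_{n\in D}\xi_n\,dt .$$
Suppose that $D$ contains exactly $j$ of the $n_i$. If $j$ is even, then $\lambda_D=0$. If $j$ is odd, then $\lambda_D$ equals $2^{1-j}$ times one factor of modulus at most $1/2$ for each block that meets $D$. So $\lambda_D=1$ for $D=\{n_i\}$, and $\lambda_D\le1/2$ for every other $D$. Both assertions follow, since $\|A\|_2\le1$. ∎

**Lemma 5.2.** *Let $F:\mathbf U[0,5]\to\mathbb R$ be Lipschitz, let $\epsilon>0$, and let $I=[t_0,t_0+7)$ with an integer $t_0\ge5$. There are $f:I\times\mathrm U^3\to\mathbb R$ and $\tau:I\to\mathbb R$ with the following properties.*

1. *The function $f$ is a step function of $t$ and is Lipschitz in the controls. We have $\tau(t)\le t-1$, and on each of the seven unit intervals $\tau$ is a nonconstant affine function of a digit map of $t-\lfloor t\rfloor$.*
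2. *The integral $\mathcal I(u):=\int_If(t,u_t,u_{t-1},u_{\tau(t)})\,dt$ depends only on $u$ on $[0,5]\cup I$, and $\mathcal I(u)\ge F(u|_{[0,5]})-\epsilon$ for every $u$.*
3. *For each $u|_{[0,5]}$, some step function on $I$ gives $\mathcal I(u)\le F(u|_{[0,5]})+\epsilon$.*

*Proof.* Write $F(u)$ for $F(u|_{[0,5]})$, and let $L>0$ be a Lipschitz constant of $F$. Choose a dense sequence $(w_i)$ in $\mathbf U[0,5]$ such that each $s\mapsto w_i(5s)$ is a dyadic step function. Then
$$F(u)=\inf_i\{F(w_i)+L\|u-w_i\|_1\}.\tag{5.2}$$

*Step 1: encoding the terms of (5.2) by signs.* Take points $a_1,\dots,a_P\in\mathrm U$ and a Lipschitz partition of unity $\chi_1,\dots,\chi_P$ on $\mathrm U$, where $\chi_p$ is supported within distance $\epsilon/(20L)$ of $a_p$. By adding zero functions, we may assume that $P$ is a power of two. The dyadic step functions
$$h_{i,p}(s):=F(w_i)+5L\,|a_p-w_i(5s)|,\qquad s\in[0,1),$$
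have a common bound $H>0$. Let $P'\ge8H/\epsilon$ be a power of two. Choose dyadic step functions $g_{i,p,p'}$ with values $\pm1$ such that
$$\Big|\frac H{P'}\sum_{p'=1}^{P'}g_{i,p,p'}-h_{i,p}\Big|\le\frac\epsilon4 .$$
Divide $[0,1)$ into $PP'$ equal intervals, labelled by the pairs $(p,p')$. Let $\phi_0(t)$ be the fractional part of $PP't$, which is a digit map. On the interval labelled $(p,p')$ put
$$g_i(t):=g_{i,p,p'}(\phi_0(t)),\qquad \kappa(t,a):=PH\chi_p(a).$$
Summing over these intervals gives, for all $u$ and $i$,
$$\Big|\int_0^1\kappa(t,u_{5\phi_0(t)})\,g_i(t)\,dt-F(w_i)-L\|u-w_i\|_1\Big|\le\frac\epsilon2 .\tag{5.3}$$

*Step 2: storing all the $g_i$ in one map.* Choose increasing integers $n_i\ge2^i$ such that $g_i$ depends only on the digits in positions below $n_i$. Let $\phi_1(t)$ be obtained from $t$ by multiplying its digit in position $n_i$ by $g_i(t)$, for every $i$. For each $k$, this operation permutes the strings formed by the first $k$ digits. Hence $\phi_1$ is a digit map, and
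$$r_{n_i}(t)\,r_{n_i}(\phi_1(t))=g_i(t)\quad\text{a.e.}\tag{5.4}$$
Let $\phi_2,\phi_3$ and $Q$ be given by Lemma 5.1 for this sequence.

*Step 3: the dynamics.* Put $C_1:=PH$ and $C_2:=4C_0^2C_1^2/\epsilon$, so that $|\kappa|\le C_1$. For $t\in[0,1)$ write $z_j(t):=b(u_{t_0+j+t})$ and $A:=z_0$. At time $t_0+j+t$, define $\tau$ and $f$ by the following table.

| $j$ | value of $\tau$ | value of $f$ |
|---|---|---|
| $0,1$ | $t_0+j+t-1$ | $0$ |
| $2$ | $t_0+\phi_1(t)$ | $C_1\lvert z_2(t)-A(\phi_1(t))\rvert$ |
| $3$ | $t_0+t$ | $C_1\lvert z_3(t)-z_2(t)A(t)\rvert$ |
| $4$ | $5\phi_0(t)$ | $\kappa(t,u_{5\phi_0(t)})\,z_3(t)$ |
| $5$ | $t_0+\phi_2(t)$ | $2C_2\lvert z_5(t)-A(\phi_2(t))\rvert$ |
| $6$ | $t_0+\phi_3(t)$ | $C_2\big(1-2r_1(t)z_5(t)A(\phi_3(t))\big)$ |

Each row uses only the current control, the control one unit earlier, and the control at time $\tau$. Property (1) and the first assertion of (2) can be read from the table. The triangle inequality, applied to rows 2–4 and to rows 5–6, gives
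$$\mathcal I(u)\ge\int_0^1\kappa(t,u_{5\phi_0(t)})\,A(t)A(\phi_1(t))\,dt+C_2\big(1-Q(A)\big).\tag{5.5}$$
Equality holds when rows 2, 3 and 5 vanish.

Let $q:=1-\sum_i\langle A,r_{n_i}\rangle^2$. By Lemma 2.2, $A$ is within $C_0\sqrt q$ of some $\pm r_{n_i}$ in $L^1$. Since $\phi_1$ preserves measure, (5.4) yields $\|A\cdot(A\circ\phi_1)-g_i\|_1\le2C_0\sqrt q$. From (5.2), (5.3), (5.5) and Lemma 5.1 we obtain
$$\mathcal I(u)\ge F(u)-\frac\epsilon2-2C_0C_1\sqrt q+\frac{C_2}2q\ge F(u)-\frac\epsilon2-\frac{2C_0^2C_1^2}{C_2}=F(u)-\epsilon .$$
This proves (2).

For (3), take the first $i$ with $4L\|u-w_i\|_1\le\epsilon$, and send
$$A=r_{n_i},\qquad z_2=A\circ\phi_1,\qquad z_3=g_i,\qquad z_5=A\circ\phi_2,$$
with constants on the other unit intervals. Each of these functions depends on finitely many digits, so the control is a step function. Equality holds in (5.5), and $Q(A)=1$. By (5.3) and (5.4), $\mathcal I(u)\le F(u)+2L\|u-w_i\|_1+\epsilon/2\le F(u)+\epsilon$. ∎

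*Proof of Theorem 5.1.* Take $F_1,F_2$ and $\tilde G$ from the proof of Theorem 4.1. Divide $[5,T)$ into $2d$ intervals of length seven, one for each coordinate of $F_1$ and $F_2$. On each interval, apply Lemma 5.2 with error $\epsilon/4$ to the corresponding coordinate and player. All other velocities on that interval are zero. On $[0,5)$ put $f_1=f_2=0$ and $\tau(t)=t-1$.

For all controls and all $s$ we have $x_T^s\ge F_1^s(u)-\epsilon/4$ and $y_T^s\ge F_2^s(v)-\epsilon/4$. By an open-loop continuation, Player 1 can also obtain $x_T^s\le F_1^s(u)+\epsilon/4$ for all $s$. This guarantees $m(x_T,y_T)\le\tilde G+\epsilon/2$. In the same way, Player 2 can guarantee $m(x_T,y_T)\ge\tilde G-\epsilon/2$. By Lemma 3.1, the values of this game are within $\epsilon/2$ of $\mathbb L(G)$ and $\mathbb U(G)$.

It remains to regularize $\tau$, $f_1$ and $f_2$. Take $E$ from Lemma 2.3, put $\tau(T):=T-1$, and let
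$$E^*:=\{0,T\}\cup\bigcup_{j=0}^{T-1}(j+E).$$
On this compact set, $\tau$ is Hölder continuous with every exponent below one. Redefine it by affine interpolation on each complementary interval. On those intervals where the interpolant is constant, subtract $\operatorname{dist}(t,E^*)$ from it. The new function has the same Hölder property on $[0,T]$ and satisfies $\tau(t)\le t-1$. It is nonsingular, because digit maps preserve measure and the countably many new affine pieces are nonconstant.

Finally, multiply $f_1$ and $f_2$ by a smooth function of $t$, with values in $[0,1]$, that vanishes near their finitely many jump times and equals one outside a set of measure $\eta$. They become Lipschitz.

These changes affect the velocities only on a fixed set of measure at most $(4T+1)\eta$, and the bound on the velocities does not depend on $\eta$. For small $\eta$ the payoff changes by at most $\epsilon/2$, uniformly in the controls. ∎

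**Corollary 5.1.** *Let $\mathrm U=\mathrm V=\{-1,1\}$. There are games of the form (4.1), and games of the form (5.1) with the regularity stated in Theorem 5.1, that have no value. This remains true when independent standard Brownian motions are added to $x$ and $y$ and the terminal cost is truncated to $[-1,1]$.*

*Proof.* Take $G(u,v):=\lambda\int_0^1u_tv_t\,dt$ with $\lambda>1$. The strategies $u=-v$ and $v=u$ show that $\mathbb L(G)=-\lambda$ and $\mathbb U(G)=\lambda$. Theorem 4.1, and Theorem 5.1 with $\epsilon=1/2$, give the first assertion.

Follow these two strategies by the continuations constructed above. In the deterministic game they guarantee a payoff at most $-\lambda+1$ and at least $\lambda-1$, respectively. Every choice in the construction is made from a countable set, and taking the first admissible choice makes the strategies Borel. Applied path by path, they are therefore strategies in the game with noise.

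The noise changes $m(x_T,y_T)$ by at most $|B_T^1|+|B_T^2|$, whose law does not depend on $\lambda$. With the truncated cost, it follows that $\mathbb L\to-1$ and $\mathbb U\to1$ as $\lambda\to\infty$. ∎

**Remark 5.1.**

1. The noisy version of (4.1) satisfies [12, Assumption 1], with zero running cost. Its Hamiltonian does not contain the current controls, so the Isaacs condition holds. The strategies in Corollary 5.1 act path by path and preserve càdlàg controls, so they are admissible in the sense of [12]. Thus those hypotheses alone do not give a value, even for separated $L^1$-Lipschitz memory.
2. Convex control sets do not help. For $\mathrm U=\mathrm V=[-1,1]$, the theorems apply to $G=\|u-v\|_1$, which has $\mathbb L(G)=0$ and $\mathbb U(G)\ge1$.
3. The coordinates in (5.1) move on disjoint time intervals. If the terminal cost may depend on the path, they can be stored as increments of one scalar state for each player.

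## 6. Existence of the Game Value

We now show that both delays in (5.1) are needed. We return to the stochastic game (3.1), in which Player 1 acts only on the drift.

**Theorem 6.1.** *Let Assumption 1 hold, and let $\mathcal M_2$ be any memory. Suppose that either*

1. *$\mathcal M_1$ is time-invariant, or*
2. *$(\mathcal M_1u)_t=(u_t,u_{\tau(t)})$ for a delay function $\tau$.*

*Then $\mathbb L=\mathbb U$, and both players have $\epsilon$-optimal step strategies for every $\epsilon>0$.*

The proof shows that Player 1 can imitate any control after a short lag. In case (1) this is the classical time shift of [7, 21]. In case (2) a shift does not work, because $\tau$ may scramble the order of time. We use a system of queues instead.

**Lemma 6.1.** *Let $\mathcal M_1$ be as in Theorem 6.1, let $\mathcal K$ be a compact subset of $L^1([0,T];C(\mathrm E_1))$, and let $\epsilon>0$. There are $\delta>0$ and a Borel map $\mathcal R:\mathbf U[0,T]\to\mathbf U[0,T]$ such that $\mathcal Ru$ on $[0,t]$ is determined by $u$ on $[0,t-\delta]$, and*
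$$\Big|\int_0^T\big[\psi(t,(\mathcal M_1\mathcal Ru)_t)-\psi(t,(\mathcal M_1u)_t)\big]dt\Big|\le\epsilon\quad\text{for all }u\text{ and all }\psi\in\mathcal K.\tag{6.1}$$

*Proof.* By passing to a finite net, we may take $\mathcal K$ finite whenever convenient. In case (1), let $\mathcal Ru:=u_{\cdot-\delta}$. Then (6.1) holds for small $\delta$, by continuity of translations in $L^1$.

In case (2), we make two reductions. First, rounding the controls to a fine finite net that contains $u^\circ$ changes the integrals uniformly little. So we may assume that $\mathrm U$ is finite.

Second, let $r=T/N$ be small. Where $\tau(t)>t-r$, replace $\tau(t)$ by $-r$ and $\psi(t,a',a)$ by $\psi(t,a',a')$. This changes the integrands only on $\{0<t-\tau(t)<r\}$, whose measure tends to zero with $r$. So we may assume that $\tau(t)\le t-r$.

We prove the assertion on $[0,jr]$, for all compact families and all errors, by induction on $j$. There is nothing to prove for $j=0$. Let $I:=[(j-1)r,jr)$. After approximation in $L^1$, there is a finite Borel partition $\mathcal E$ of $I$ such that each $\psi\in\mathcal K$ is independent of $t$ on each $E\in\mathcal E$. Let $H$ bound these functions on $I$.

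For $E\in\mathcal E$ and $a\in\mathrm U$, define
$$E_a^u:=\{s\in E:u_{\tau(s)}=a\},\qquad N^u_{E,a}(t):=|E^u_a\cap[0,t]| .$$
By nonsingularity, the image under $\tau$ of Lebesgue measure on $E\cap[0,t]\cap\{\tau\ge0\}$ has a density $\varrho_{E,t}$. Up to a term that does not depend on $u$,
$$N^u_{E,a}(t)=\int_0^{(j-1)r}\varrho_{E,t}(s)\,\mathbf 1_{\{u_s=a\}}\,ds .$$
The map $t\mapsto\varrho_{E,t}$ is Lipschitz into $L^1$, so these integrands form a compact family. Given $\eta>0$, the induction hypothesis provides $\tilde u=\mathcal Ru$ on $[0,(j-1)r)$ such that the error for $\mathcal K$ on that interval is at most $\eta$, and
$$|N^{\tilde u}_{E,a}(t)-N^u_{E,a}(t)|\le\eta\quad\text{for all }E,a,t.\tag{6.2}$$

We extend $\tilde u$ to $I$. Fix $(E,a)$, and omit these indices from $N$. For $t\in E_a^{\tilde u}$, put $\tilde u_t:=u^\circ$ if $N^{\tilde u}(t)\le2\eta$. Otherwise put
$$\tilde u_t:=u_{q(t)},\qquad q(t):=\min\{s:N^u(s)\ge N^{\tilde u}(t)-2\eta\}.$$
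Since $N^u$ is $1$-Lipschitz, (6.2) gives $q(t)\le t-\eta$. The sets and counting functions used up to time $t$ depend only on $u$ before $t-r$. Hence the extended map, which is Borel, still has a positive lag.

The function $N^{\tilde u}$ carries Lebesgue measure on $E_a^{\tilde u}$ to Lebesgue measure on $[0,|E_a^{\tilde u}|]$. The generalized inverse of $N^u$ carries Lebesgue measure on $[0,|E_a^u|]$ to Lebesgue measure on $E_a^u$. Therefore $q$ preserves measure between $E_a^{\tilde u}$ and $E_a^u$, after removing parts of measure at most $2\eta$ and $3\eta$, respectively. Since $\psi$ does not depend on $t\in E$,
$$\Big|\int_{E_a^{\tilde u}}\psi(t,\tilde u_t,a)\,dt-\int_{E_a^u}\psi(t,u_t,a)\,dt\Big|\le5H\eta .$$
The number of pairs $(E,a)$ was fixed before $\eta$. Summing over them and taking $\eta$ small completes the induction. ∎

*Proof of Theorem 6.1.* Fix $\epsilon>0$. We first find a map $\mathcal R$ with a positive lag $\delta$ such that
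$$|J(\mathcal Ru,v)-J(u,v)|\le\epsilon\quad\text{for all }(u,v)\in\mathcal U\times\mathcal V.\tag{6.3}$$
Let $\eta\in(0,1)$. The coefficients are bounded, so there is a compact set $\Gamma$ of paths with $\mathbb P(X\in\Gamma)\ge1-\eta$ for all controls. The coordinates of the functions $\mathbf 1_{[0,s]}f_1(\cdot,Y,\cdot)$, with $s\in[0,T]$ and $Y\in\Gamma$, form a compact subset of $L^1([0,T];C(\mathrm E_1))$. Apply Lemma 6.1 to this family with error $\eta$.

Let $X$ and $\tilde X$ be the states under $(u,v)$ and $(\mathcal Ru,v)$, and put
$$e:=\sup_{s\le T}\Big|\int_0^s\big[f_1(t,X,(\mathcal M_1\mathcal Ru)_t)-f_1(t,X,(\mathcal M_1u)_t)\big]dt\Big| .$$
Then $e$ is bounded, and $e\le C\eta$ on $\{X\in\Gamma\}$. The inequalities of Doob and Gronwall give $\mathbb E\|\tilde X-X\|_\infty^2\le C\,\mathbb E[e^2]\le C\eta$, with $C$ independent of $\eta$ and the controls. This proves (6.3) for small $\eta$.

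Divide $[0,T]$ into $N$ intervals of length at most $\delta$. Let $u^i$ and $v^i$ range over the admissible processes on the $i$th interval, and define
$$W:=\sup_{v^1}\inf_{u^1}\cdots\sup_{v^N}\inf_{u^N}J(u,v).$$
Choose an $\epsilon/N$-optimal move after every history. This gives two maps:

- a step strategy $\beta$ with $J(u,\beta(u))\ge W-\epsilon$ for all $u$;
- a map $\hat\alpha$ with $J(\hat\alpha(v),v)\le W+\epsilon$ for all $v$, whose $i$th piece depends on $v^1,\dots,v^i$.

Because $\mathcal R$ has lag $\delta$, the $i$th piece of $\alpha:=\mathcal R\circ\hat\alpha$ depends only on $v^1,\dots,v^{i-1}$. Thus $\alpha$ is a step strategy, and (6.3) gives $J(\alpha(v),v)\le W+2\epsilon$ for all $v$.

By (3.2), $\mathbb L\le W+2\epsilon$ and $\mathbb U\ge W-\epsilon$. Both strategies are playable, so Remark 3.1 also gives $\mathbb U\le W+2\epsilon$ and $\mathbb L\ge W-\epsilon$. Hence $|\mathbb L-\mathbb U|\le3\epsilon$, and both strategies are $3\epsilon$-optimal. Since $\epsilon$ is arbitrary, the theorem follows. ∎

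We close with three open problems.

The first is whether a game of the form (5.1) always has a value when the delay function $\tau$ is Lipschitz or increasing. Our construction changes digits on infinitely many scales, so it does not produce such functions.

The second is to extend Theorem 6.1 to a diffusion controlled by both players, and to the backward stochastic differential equation payoffs of [12].

The third concerns randomization. For Markovian games, the mixed values along partitions converge as the mesh tends to zero, without any Isaacs condition [2]. We do not know whether they converge for (4.1) or (5.1).
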